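# An Entropy Law for Single-Scenario Inequalities in Perturbed Stochastic Fixed-Charge Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a sign condition on the demands, every single-scenario facet of the stochastic single node fixed-charge flow polytope is known to be a facet of the extensive form. We determine how much of the integrality gap these facets close together on perturbed instances. We consider a node with incoming arcs only and minimize activation cost plus expected unmet demand. The data are independent. Capacities and demands have arbitrary bounded densities, and activation costs carry Laplace-type noise on the scale of the largest scenario probability. Let $H$ be the sum of the binary entropies of the first-stage variables in the linear programming optimum. With high probability, all valid inequalities that involve at most $t$ scenarios together close a fraction $\exp(-(1+o(1))H/t)$ of the gap. This holds provided that $H$ is large compared with a fixed power of $t$, of the density bound, and of the logarithm of the instance size. In a sample average example with $N$ arcs, all single-scenario facets are preserved, yet they close a fraction $2^{-(1+o(1))N}$ of the gap.

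## 1. Introduction and Background

The extensive form of a two-stage stochastic mixed-integer program (SMIP) has one vector $x$ of first-stage variables and one recourse vector $y^k$ for each scenario $k$. An inequality in $x$ and a single $y^k$ is called a single-scenario inequality. Such inequalities can be imported from the deterministic problem, and they preserve the block structure. Convexifying every scenario separately gives the dual decomposition bound of Carøe and Schultz (1999).

Mildebrath et al. (2019) study these inequalities for the stochastic single node fixed-charge flow (S-SFCF) polytope. Their Proposition 10 shows that, when all demand parameters are negative, every facet of a single-scenario polytope is a facet of the extensive polytope. They also report that single-scenario cuts close between 15% and 70% of the gap on network design instances. Karagoz et al. (2024) extend facet preservation to general SMIPs.

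Facet preservation does not bound the gap closed. We therefore ask how much of the gap would be closed by *all* single-scenario inequalities, and what is gained by allowing $t$ scenarios in each inequality.

Dey et al. (2018) bound the worst-case ratio between the single-scenario bound and the optimal value. With $K$ scenarios it is $2-1/K$ for packing programs and $K$ for covering programs. Dey et al. (2026) bound the integrality gap and the size of branch-and-price trees for random two-stage packing programs, in the tradition of Dyer and Frieze (1989). These results do not determine the share of the gap that the cuts remove. We determine its exponential rate in a smoothed model in the sense of Spielman and Teng (2004), using bounded densities as in Beier and Vöcking (2006).

The closest technical results concern random subset sums. The best signed sum of $n$ Gaussian vectors in $\mathbb R^t$ has size about $\sqrt n\,2^{-n/t}$ when $t=o(n)$ (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). Borst et al. (2023, Theorem 4) show that suitable targets can be approximated by a subset sum with exponentially small error. Each of these results produces one good binary vector. We need a prescribed fractional point to lie exactly in the convex hull of the good binary vectors, and that point depends on the random matrix.

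We borrow the Fourier-analytic approach of Kuperberg et al. (2017), Hoberg and Rothvoss (2019) and Borst et al. (2023). Counting binary points through a product measure and its entropy follows Barvinok and Hartigan (2010).

This paper makes three contributions.

1. For the perturbed problem of Section 2, we show that the $t$-scenario inequalities close a fraction $\exp(-(1+o(1))H/t)$ of the gap with high probability (Theorem 1). Here $H$ is the entropy of the linear programming (LP) solution. It must exceed a fixed power of $t$, of the density bound, and of the logarithm of the instance size. The upper and lower bounds match in the leading constant of the exponent.

2. We show that a point of large entropy $H$ is, with high probability, a convex combination of binary vectors that each reproduce $t$ smooth random linear forms to within $\exp(-(1-o(1))H/t)$ (Lemma 2). We also show that such statements can be applied at the LP solution (Lemma 1).

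3. We compute the rate for a sample average model (Corollary 1), and show that the polynomial dependence on the density bound cannot be removed (Example 1).

Section 2 defines the model and collects properties of its LP relaxation. Section 3 contains the main result, and Section 4 concludes. The two lemmas are proved in the electronic companion.

## 2. The Perturbed S-SFCF Problem and its Relaxations

Let $\mathcal N=\{1,\dots,N\}$ index the arcs and $\mathcal K=\{1,\dots,K\}$ the scenarios, where $N,K\ge2$. Scenario $k$ has probability $p_k>0$ and demand $b^k>0$. We study

$$
\begin{aligned}
\min\quad & c\cdot x+\sum_{k\in\mathcal K}p_k\Big(b^k-\sum_{i\in\mathcal N}y_i^k\Big)\\
\text{s.t.}\quad & \sum_{i\in\mathcal N}y_i^k\le b^k\quad\text{for all }k\in\mathcal K,\\
&0\le y_i^k\le u_i^kx_i\quad\text{for all }i\in\mathcal N,\ k\in\mathcal K,\\
&x\in\{0,1\}^N.
\end{aligned}\tag{1}
$$

The convex hull of the feasible set is the S-SFCF polytope of Mildebrath et al. (2019) with no outgoing arcs and $d^k=-b^k<0$. It is the single-customer relaxation in their facility location example, and their Proposition 10 applies to it. We write $U$ for the capacity matrix, with rows $u^k$ and columns $u_i$.

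For $T\subseteq\mathcal K$, let $X^T$ be the set of points $(x,(y^k)_{k\in T})$, with $x$ binary, that satisfy the constraints of the scenarios in $T$. Zero flow is always feasible, so $\operatorname{conv}(X^T)$ is a projection of the S-SFCF polytope. We associate three values with (1):

1. The value $\mathrm{val}_0$ of the LP relaxation.
2. The value $\mathrm{val}_t$ of the LP relaxation with the added requirement $(x,(y^k)_{k\in T})\in\operatorname{conv}(X^T)$ for all $|T|\le t$. This adds every valid inequality that involves the flows of at most $t$ scenarios.
3. The optimal value $\mathrm{val}_K$ of (1).

When $\mathrm{val}_K>\mathrm{val}_0$, the fraction of the gap closed is

$$
\Gamma_t:=\frac{\mathrm{val}_t-\mathrm{val}_0}{\mathrm{val}_K-\mathrm{val}_0}.
$$

We assume that all entries of $U$, $b$ and $c$ are independent and that, for some $\phi\ge1$:

- **(S1)** Each $u_i^k$ has a density on $[0,1]$ bounded by $\phi$.
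- **(S2)** Each $b^k$ has a density on $(0,N]$ bounded by $\phi$.
- **(S3)** Each $c_i$ has a positive density $f_i$ on $\mathbb R$ with $|\ln f_i(r)-\ln f_i(r')|\le|r-r'|/\bar p$ for all $r,r'$, where $\bar p:=\max_kp_k$.

The densities may all differ. For equiprobable scenarios, (S3) holds if $c_i$ is an arbitrary number plus $1/K$ times a standard Laplace variable. Note that (S3) implies $f_i\le1/(2\bar p)\le K$.

Throughout, $R_0$ is a sufficiently large absolute constant, and we fix $1\le t\le K$ and

$$
R\ge\max\{R_0,\ t,\ 3\phi,\ \ln(NK)\},\qquad Q:=RNK.\tag{2}
$$

Thus $\ln Q\le2R$. We have not optimized the exponents of $R$ and $Q$.

The *entropy* of $\xi\in[0,1]^n$ is $H(\xi):=\sum_ih(\xi_i)$, where $h(r):=-r\ln r-(1-r)\ln(1-r)$. If $n\le e^R$ and $H(\xi)\ge R$, then

$$
\frac{H(\xi)}{3R}\le\sum_i\xi_i(1-\xi_i)\le\frac{H(\xi)}2.\tag{3}
$$

The right inequality follows from $\ln(1/r)\ge1-r$. The left follows from $r\ln(1/r)\le Rr+e^{-R}$, which gives $h(r)\le2(R+1)r(1-r)+e^{-R}$.

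Eliminating the flows from (1) leaves the objective

$$
\Phi(x):=c\cdot x+\sum_kp_k(b^k-u^k\cdot x)^+.
$$

Its minima over $[0,1]^N$ and $\{0,1\}^N$ are $\mathrm{val}_0$ and $\mathrm{val}_K$. Independent randomized rounding shows that $\mathrm{val}_K-\mathrm{val}_0\le N$.

Let $(x^*,\lambda)$ be a saddle point of

$$
L(x,\lambda):=c\cdot x+\lambda\cdot(b-Ux),\qquad x\in[0,1]^N,\quad\lambda\in\prod_k[0,p_k].
$$

Then $x^*$ minimizes $\Phi$ over $[0,1]^N$, and $L(x,\lambda)\ge\mathrm{val}_0$ for all $x\in[0,1]^N$. Define

$$
F:=\{i:0<x_i^*<1\},\qquad B:=\{k:0<\lambda_k<p_k\}.
$$

**Proposition 1.** *Almost surely the saddle point is unique, $|F|=|B|$, $F=\{i:c_i=\lambda\cdot u_i\}$, and $B=\{k:b^k=u^k\cdot x^*\}$. This requires only that the data be independent and have densities.*

*Proof.* The saddle value is concave in $c$ and convex in $b$, so it is almost surely differentiable in each. Every optimal $x^*$ is a supergradient in $c$, and every optimal $\lambda$ is a subgradient in $b$. Hence both are unique.

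Let $F'\supseteq F$ and $B'\supseteq B$ be the two equality sets. The vector $b_{B'}$ lies in one of finitely many affine subspaces of dimension at most $|F|$ that are determined by $U$. Hence $|B'|\le|F|$ almost surely. Symmetrically $|F'|\le|B|$, so all four sets have the same size. □

The next proposition gives a certificate that the $t$-scenario inequalities are weak.

**Proposition 2.** *Let $\eta>0$. Suppose that, for every $T$ with $|T|=t$, the point $x^*$ is a convex combination of binary vectors $z$ with $|u^k\cdot(z-x^*)|\le\eta$ for all $k\in T$. Then $\mathrm{val}_t\le\mathrm{val}_0+\eta$.*

*Proof.* Put $\alpha_k:=\min\{1,b^k/(u^k\cdot x^*+\eta)\}$ and $y_i^k(x):=\alpha_ku_i^kx_i$. Each $z$ in the hypothesis gives a point $(z,(y^k(z))_{k\in T})$ of $X^T$. By linearity, $(x^*,y(x^*))$ is feasible in the definition of $\mathrm{val}_t$. Its total flow in scenario $k$ is $\alpha_ku^k\cdot x^*\ge\min\{u^k\cdot x^*,b^k\}-\eta$. □

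We also need the LP solution to be stable. The proof is an isolation argument in the spirit of Beier and Vöcking (2006).

**Proposition 3.** *With probability at least $1-2Q^{-2}$, both of the following hold:*

1. *Every $x\in[0,1]^N$ with $\Phi(x)\le\mathrm{val}_0+Q^{-12}$ satisfies $\|x-x^*\|_1\le Q^{-3}$.*
2. *Every $k\in B$ satisfies $\min\{\lambda_k,p_k-\lambda_k\}\ge Q^{-13}$.*

*Proof.* Let $\Psi$ be a continuous function on $[0,1]^N$ that is independent of $c$, and put $\gamma:=Q^{-6}$. Let $\mathcal O$ be the set of points at which $c\cdot x+\Psi(x)$ is within $\gamma^2$ of its minimum.

Fix $i$ and all costs other than $c_i$. Let $\psi(r)$ be the $i$th coordinate of a minimizer when $c_i=r$. Then $\psi$ is nonincreasing with values in $[0,1]$. Comparing $x\in\mathcal O$ with the minimizers for the costs $c_i\pm\gamma$ gives

$$
\psi(c_i+\gamma)-\gamma\le x_i\le\psi(c_i-\gamma)+\gamma.
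$$

We have $\int(\psi(r-\gamma)-\psi(r+\gamma))\,dr\le2\gamma$ and $f_i\le K$. Hence the expected $\ell_1$-diameter of $\mathcal O$ is at most $4NK\gamma$. By Markov's inequality, part 1 fails with probability at most $Q^{-2}$.

For part 2, let $\Phi_{k,r}$ be $\Phi$ with the term of scenario $k$ replaced by $-ru^k\cdot x$. The point $x^*$ minimizes $\Phi_{k,\lambda_k}$. Suppose that $k\in B$ and $|\lambda_k-r|<Q^{-13}$ for some $r\in\{0,p_k\}$. Then $x^*$ lies in the set $\mathcal O$ of $\Phi_{k,r}$, and $b^k=u^k\cdot x^*$.

This set is independent of $b^k$, and $u^k\cdot x$ varies on it by at most its diameter. For fixed $k$ and $r$, the event therefore has probability at most $4\phi NK\gamma$. The sum over the $2K$ choices is at most $Q^{-2}$. □

## 3. The Relationship Between Entropy and the Gap Closed

We can now state the main result.

**Theorem 1.** *Assume (S1)–(S3), let $R$ satisfy (2), and put $H:=H(x^*)$. With probability at least $1-(NK)^{-2}$, the following holds: if $H\ge R^{101}$, then $\mathrm{val}_K>\mathrm{val}_0$ and*

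$$
\Big(1-\frac3R\Big)H\ \le\ t\ln\frac1{\Gamma_t}\ \le\ H+50R^2.
$$

Letting $R\to\infty$ gives $\Gamma_t=\exp(-(1+o(1))H/t)$ whenever $H\ge R^{101}$. Proposition 1 implies $H\le\min\{N,K\}\ln2$, so the theorem concerns instances with many arcs and many scenarios.

The proof rests on two lemmas, which are proved in the electronic companion. Call a random vector with a density on $[0,1]^t$ *regular* if each coordinate, conditioned on all the others, has density at most $R$. Call a random matrix with $t$ rows *regular* if its columns are independent and regular.

The first lemma lets us treat $t$ rows of $U$ as though they were independent of $x^*$.

**Lemma 1.** *For $1\le m\le N$ and $\xi\in(0,1)^m$, let $\mathcal A(\xi)$ be a set of $t\times m$ matrices, with $\{(\xi,A):A\in\mathcal A(\xi)\}$ Borel. Suppose that, for every $\xi$, every regular matrix lies in $\mathcal A(\xi)$ with probability at most $q$. Then*

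$$
\mathbb P\big(F\ne\emptyset\text{ and }U_{T,F}\in\mathcal A(x_F^*)\text{ for some }T\text{ with }|T|=t\big)\le Q^{6t}q.
$$

The second lemma supplies the convex combinations needed in Proposition 2.

**Lemma 2.** *Let $m\le e^R$, let $\xi\in(0,1)^m$ satisfy $H(\xi)\ge R^{101}$, and put $\eta:=\exp(-(1-2/R)H(\xi)/t)$. If $A$ is a regular $t\times m$ matrix, then with probability at least $1-\exp(-H(\xi)/R^{13})$,*

$$
\xi\in\operatorname{conv}\{z\in\{0,1\}^m:\|A(z-\xi)\|_\infty\le\eta\}.
$$

*Proof of Theorem 1.* We work on the events of Propositions 1 and 3. We will exclude two more events, each of probability at most $Q^{-2}$. The total failure probability is then at most $4Q^{-2}\le(NK)^{-2}$.

By (3), every $\xi\in[0,1]^m$ with $m\le N$ and $H(\xi)\ge R^{101}$ satisfies

$$
\min\{\xi_i,1-\xi_i\}\ge1/N\quad\text{for some }i.\tag{4}
$$

Thus, when $H\ge R^{101}$, no binary vector is within $Q^{-3}$ of $x^*$. Proposition 3 then gives

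$$
Q^{-12}\le\mathrm{val}_K-\mathrm{val}_0\le N.\tag{5}
$$

**Upper bound on $\Gamma_t$.** If $H(\xi)\ge R^{101}$, let $\mathcal A(\xi)$ be the set of matrices for which the conclusion of Lemma 2 fails. Otherwise let it be empty. By Lemmas 1 and 2, the probability that some $U_{T,F}$ lies in $\mathcal A(x_F^*)$ is at most $Q^{6t}\exp(-R^{88})\le Q^{-2}$.

Suppose this event does not occur and $H\ge R^{101}$. Extend each binary vector on $F$ by the values of $x^*$ outside $F$. Proposition 2 and (5) yield

$$
\Gamma_t\le Q^{12}\exp(-(1-2/R)H/t).
$$

The first inequality of the theorem follows because $12t\ln Q\le24R^2\le H/R$.

**Lower bound on $\Gamma_t$.** For $\xi\in(0,1)^m$ with $m\le N$, put $\tilde\xi_i:=(1-1/N)\xi_i+1/(2N)$ and define the affine function

$$
\ell_\xi(z):=-\sum_i\big(z_i\ln\tilde\xi_i+(1-z_i)\ln(1-\tilde\xi_i)\big).
$$

It is nonnegative on the unit cube, its slopes are at most $\ln(2N)$ in absolute value, and $\ell_\xi(\xi)\le H(\xi)+2$. The numbers $e^{-\ell_\xi(z)}$ sum to one over binary $z$. Hence the set

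$$
\mathcal Y(\xi):=\{z\in\{0,1\}^m:\ell_\xi(z)\le H(\xi)+4\}
$$

has at most $e^{H(\xi)+4}$ elements.

Suppose $H(\xi)\ge R^{101}$, and put $\eta_1(\xi):=Q^{-10}e^{-H(\xi)/t}$. Let $A$ be regular and let $z$ be binary. A regular vector has joint density at most $R^t$. Conditioning on all columns except the one in (4) therefore gives

$$
\mathbb P\big(\|A(z-\xi)\|_\infty\le\eta_1(\xi)\big)\le(2RN\eta_1(\xi))^t\le Q^{-9t}e^{-H(\xi)}.
$$

Sum over $\mathcal Y(\xi)$ and apply Lemma 1. Except with probability $e^4Q^{-3t}\le Q^{-2}$, the condition $H\ge R^{101}$ implies

$$
\|U_{T,F}(z-x_F^*)\|_\infty>Q^{-10}e^{-H/t}\quad\text{for all }|T|=t\text{ and }z\in\mathcal Y(x_F^*).\tag{6}
$$

Assume $H\ge R^{101}$ and (6). We claim that $\mathrm{val}_t-\mathrm{val}_0\ge Q^{-24}e^{-H/t}$, and we may assume that $\mathrm{val}_t-\mathrm{val}_0\le Q^{-12}$. Let $(x,y)$ attain $\mathrm{val}_t$. Then $\Phi(x)\le\mathrm{val}_t$, so $\|x-x^*\|_1\le Q^{-3}$.

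Since $|B|=|F|\ge H>t$, we can choose $T\subseteq B$ with $|T|=t$. Write $(x,(y^k)_{k\in T})$ as the mean of a random point of $X^T$ with first-stage part $z$. In the rest of the proof, probabilities and expectations refer to this random point only.

The vector $z$ differs from $x^*$ outside $F$ with probability at most $Q^{-3}$. Also $\mathbb E\,\ell_{x_F^*}(z_F)\le H+3$, so Markov's inequality gives $z_F\in\mathcal Y(x_F^*)$ with probability at least $1/(H+4)\ge1/(N+4)$. Recall that $b^k=u^k\cdot x^*$ for $k\in T$. Since $1/(N+4)-Q^{-3}\ge1/Q$, it follows from (6) that

$$
\sum_{k\in T}\mathbb E|b^k-u^k\cdot z|\ge Q^{-11}e^{-H/t}.
$$

For every real $r$ we have $p_kr^+\ge\lambda_kr+\min\{\lambda_k,p_k-\lambda_k\}|r|$. Hence, for $k\in T$,

$$
p_k\Big(b^k-\sum_iy_i^k\Big)\ge p_k\,\mathbb E(b^k-u^k\cdot z)^+\ge\lambda_k(b^k-u^k\cdot x)+Q^{-13}\,\mathbb E|b^k-u^k\cdot z|.
$$

For $k\notin T$, the left side is at least $\lambda_k(b^k-u^k\cdot x)$. Summing over $k$ gives

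$$
\mathrm{val}_t\ge L(x,\lambda)+Q^{-24}e^{-H/t}\ge\mathrm{val}_0+Q^{-24}e^{-H/t},
$$

which proves the claim. By (5), $\Gamma_t\ge Q^{-25}e^{-H/t}$. The second inequality of the theorem follows because $25t\ln Q\le50R^2$. □

**Remark 1.** The lower bound uses only one set $T\subseteq B$. In particular, convexifying one binding scenario achieves the same exponential rate as convexifying every scenario separately.

**Remark 2.** Proposition 1 of Mildebrath et al. (2019) states that the extensive polytope equals the intersection of the single-scenario relaxations, which would force $\Gamma_1=1$. The identity holds for the mixed-integer sets, but for their convex hulls only an inclusion holds. Their facet results use only that inclusion.

We next evaluate the rate for a sample average problem with statistically identical arcs.

**Corollary 1.** *Fix $\beta\in(0,1)$ and let $p_k=1/K$. Let the capacities be uniform on $[0,1]$ and the demands uniform on $[(\beta N-1)/2,(\beta N+1)/2]$. Let $c_i=1/4+Z_i/K$, where the $Z_i$ are standard Laplace variables, and let all these variables be independent. Suppose that $N\to\infty$, $K/N\to\infty$, and $\max\{t,\ln K\}\le N^{1/200}$. Then, with probability tending to one,*

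$$
\mathrm{val}_K-\mathrm{val}_0=\big(\sqrt\beta-\beta+o(1)\big)\sqrt{\frac N{24\pi}},\qquad
\Gamma_t=\exp\Big(-\big(h(\beta)+o(1)\big)\frac Nt\Big).
$$

*In particular, $\Gamma_1=2^{-(1+o(1))N}$ when $\beta=1/2$.*

*Proof.* Since $r^+=(r+|r|)/2$, every fixed $x$ satisfies

$$
\bar\Phi(x):=\mathbb E\,\Phi(x)=\frac{\beta N}4+\frac12\,\mathbb E|b^1-u^1\cdot x|.
$$

Let $\varepsilon_k$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$
\mathbb E\sup_x|\Phi(x)-\bar\Phi(x)|\le\frac NK+\frac4K\,\mathbb E\sup_x\Big|\sum_k\varepsilon_k(b^k-u^k\cdot x)\Big|\le\frac NK+\frac{8N}{\sqrt K}=o(\sqrt N).
$$

The variable $b^1-u^1\cdot x$ has mean $\mu_x:=(\beta N-\|x\|_1)/2$ and variance $\sigma_x^2:=(1+\|x\|_2^2)/12$. We use the mean central limit theorem (Goldstein, 2010). It states that a sum of independent centered variables $W_j$ with total variance $\sigma^2$ is within Wasserstein distance $\sigma^{-2}\sum_j\mathbb E|W_j|^3$ of $\sigma Z$, where $Z$ is standard normal. Our centered summands are bounded by $1/2$, so this distance is at most $1/2$. Hence, with probability tending to one,

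$$
\Phi(x)=\frac{\beta N}4+\frac12\,\mathbb E_Z|\mu_x+\sigma_xZ|+o(\sqrt N)\quad\text{uniformly on }[0,1]^N.\tag{7}
$$

The expectation in (7) is at least $\max\{|\mu_x|,\sigma_x\sqrt{2/\pi}\}$ and at most $|\mu_x|+\sigma_x\sqrt{2/\pi}$. Comparing $x^*$ with $\beta\mathbf 1$ gives $\|x^*\|_1=\beta N+O(\sqrt N)$ and $\|x^*\|_2^2\le\beta^2N+o(N)$. Therefore $\|x^*-\beta\mathbf 1\|_2^2=o(N)$, and so $H(x^*)=(h(\beta)+o(1))N$. Theorem 1 with $\phi=1$ and $R=2N^{1/200}$ gives the formula for $\Gamma_t$.

A binary minimizer $z$ of $\Phi$ likewise has $\|z\|_2^2=\|z\|_1=\beta N+O(\sqrt N)$. Applying (7) to $z$, to a binary vector with $\lfloor\beta N\rfloor$ ones, and to $x^*$ and $\beta\mathbf 1$ gives the formula for the gap. □

The threshold on $H$ in Theorem 1 grows polynomially with $\phi$. The following example shows that this is necessary.

**Example 1.** Let $K=N$, $p_k=1/N$ and $c_i=(1/2+Z_i)/N$, with $Z_i$ as above. Start from $U=I$ and $b^k=1/2$. Move each capacity and demand by an independent uniform amount in $[0,N^{-3}]$, downward on the diagonal of $U$ and upward elsewhere. Then (S1)–(S3) hold with $\phi=N^3$.

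Before the perturbation, the unmet demand in scenario $k$ is the affine function $(1-z_k)/2$ on binary vectors, so $\mathrm{val}_1=\mathrm{val}_K$. With probability tending to one, a constant fraction of the arcs have $Nc_i\in[1/4,3/4]$. Each such arc contributes at least $1/(8N)$ to the gap. Its term in $\Phi$ is minimized at $x_i=1/2$ and has slopes of size at least $1/(4N)$.

The perturbation changes each function $(b^k-u^k\cdot x)^+$ by $O(N^{-2})$. It therefore changes $\Phi$, $\mathrm{val}_0$, $\mathrm{val}_1$ and $\mathrm{val}_K$ by $O(N^{-2})$. Thus $\Gamma_1\to1$, although $H(x^*)=\Omega(N)=\Omega(\phi^{1/3})$.

## 4. Conclusion and Future Work

For the perturbed problem (1), the entropy of the LP solution determines the exponential rate of the gap closed by $t$-scenario inequalities, once it exceeds the threshold in Theorem 1. In that regime every single-scenario facet is preserved, but no single-scenario separation routine can close an appreciable fraction of the gap. This does not conflict with the experiments of Mildebrath et al. (2019), whose networks and small integer data lie outside our model.

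Two questions remain open. The first is whether the law persists when $t$ is nearly as large as $H/\ln(NK)$, since our proof requires $t$ to be at most a small power of $H$. The second is what replaces $H$ when flow costs depend on the arc, so that each scenario uses only some of the fractional arcs.

# Electronic Companion

## 5. Proof of Lemma 1

We first record three properties of regular vectors.

**Lemma 3.** *A regular vector $a$ has density at most $R^t$ and covariance matrix at least $I/(12R^3)$. Moreover, $|\mathbb Ee^{\mathrm i\theta\cdot a}|\le\exp(-R^{-5})$ whenever $\|\theta\|_\infty\ge1/R$.*

*Proof.* The density bound follows from the chain rule. For the other two bounds, choose $k$ with $|\theta_k|=\|\theta\|_\infty$ and condition on all coordinates except $a_k$. A variable with density at most $R$ has variance at least $1/(12R^2)$. Hence $\operatorname{Var}(\theta\cdot a)\ge\theta_k^2/(12R^2)\ge\|\theta\|_2^2/(12R^3)$.

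Now let $|\theta_k|\ge1/R$, fix a real $\alpha$, and put $\kappa:=1/(10R^2)$. The points $r\in[0,1]$ for which $\theta_kr-\alpha$ is within $\kappa$ of $2\pi\mathbb Z$ have total length at most

$$
\Big(\frac{|\theta_k|}{2\pi}+2\Big)\frac{2\kappa}{|\theta_k|}\le5\kappa R.
$$

They therefore have conditional probability at most $1/2$. It follows that $\mathbb E\cos(\theta\cdot a-\alpha')\le1-\kappa^2/6\le\exp(-R^{-5})$ for every real $\alpha'$. □

*Proof of Lemma 1.* Fix $T$. Let $\tilde{\mathbb P}$ be the law of the data when the demands $b^k$, $k\in T$, are replaced by independent uniform variables on $[-N,2N]$. Then $\mathbb P\le(3N\phi)^t\,\tilde{\mathbb P}$. The saddle point problem and Proposition 1 remain valid under $\tilde{\mathbb P}$, and we work with this law.

Fix the sets $F$ and $B$, with $|F|=|B|\ge1$. Fix also the values of $x^*$ outside $F$ and of $\lambda$ outside $B$. The saddle point conditions then consist of the equations

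$$
c_i=\lambda\cdot u_i\quad(i\in F),\qquad b^k=u^k\cdot x^*\quad(k\in B),
$$

together with one strict inequality, of prescribed direction, for every other cost and demand.

Given $U$, the equations define an affine map from $(x_F^*,\lambda_B)$ to $(b_B,c_F)$. Its Jacobian is $\det(U_{B,F})^2$, which is almost surely nonzero. Therefore, given $U$, the joint law of the fixed discrete data and $(x_F^*,\lambda_B)$ has density

$$
\det(U_{B,F})^2\prod_{i\in F}f_i(\lambda\cdot u_i)\prod_{i\notin F}C_i(\lambda\cdot u_i)\prod_{k\in\mathcal K}D_k(u^k\cdot x^*).\tag{8}
$$

Here $C_i$ is an upper or lower tail probability of $c_i$. The function $D_k$ is the density of $b^k$ if $k\in B$, and a tail probability of $b^k$ otherwise.

Condition on $x^*$, on $\lambda$, and on all entries of $U$ outside the block $A:=U_{T,F}$. Write $a_i$ for the columns of $A$. In (8), the factors $C_i$ and the factors $D_k$ with $k\notin T$ do not involve $A$. Since $0\le u^k\cdot x^*\le N$, each factor $D_k$ with $k\in T$ is either constant or between $1/3$ and $2/3$. The conditional density of $A$ is thus proportional to

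$$
P(A)^2\,W(A)\prod_{i\in F}\pi_i(a_i).
$$

Here $P(A):=\det(U_{B,F})$ and $3^{-t}\le W\le1$. The density $\pi_i$ is the original density of $a_i$ multiplied by $f_i(\lambda\cdot u_i)$ and normalized.

By (S3), varying one coordinate of $a_i$ over $[0,1]$ changes $f_i(\lambda\cdot u_i)$ by a factor of at most $e$. Since $e\phi\le R$, the product law $\pi:=\prod_i\pi_i$ is regular.

It remains to control $P$. This polynomial is affine in each column and has total degree at most $t$. Let

$$
w_i:=\operatorname{Cov}_\pi(a_i)^{-1/2}(a_i-\mathbb E_\pi a_i).
$$

Lemma 3 gives $\|w_i\|_2^2\le12R^4$. The products of at most $t$ coordinates, taken from distinct vectors $w_i$, are orthonormal under $\pi$. Their span contains $P$. By the Cauchy–Schwarz inequality,

$$
P(A)^2\le\mathbb E_\pi[P^2]\sum_{J\subseteq F,\ |J|\le t}\ \prod_{i\in J}\|w_i\|_2^2\le(13R^4N)^t\,\mathbb E_\pi[P^2].
$$

The conditional law of $A$ therefore has density at most $(39R^4N)^t$ with respect to $\pi$. So the conditional probability that $A\in\mathcal A(x_F^*)$ is at most $(39R^4N)^tq$. Returning to $\mathbb P$ and summing over the at most $K^t$ sets $T$ gives the bound $(117\phi R^4N^2K)^tq\le Q^{6t}q$. □

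## 6. Proof of Lemma 2

We first prove a version that allows a small set of exceptional targets. All constants implied by $O(\cdot)$ are absolute.

**Lemma 4.** *Let $A$ be a regular $t\times n$ matrix with columns $a_j$, where $n\le e^R$. Let $\xi\in(0,1)^n$ have entropy $H\ge R^{100}$, and let $\eta\in(0,1]$ satisfy $\eta^{-t}\le e^{(1-1/R)H}$. Put*

$$
v_j:=\xi_j(1-\xi_j),\qquad\rho:=R^{-12},\qquad\delta:=e^{-\rho H},\qquad\Sigma:=\sum_jv_ja_ja_j^\top.
$$

*Then the event $G:=\{\Sigma\succeq4HR^{-5}I\}$ has probability at least $1-2t^2\delta^2$. Moreover, there is a set $\mathcal E\subseteq\mathbb R^t$, determined by $A$ and of expected volume at most $2^{t+1}\delta^2$, with the following property. On $G$, every $\zeta$ with $|\zeta_j-\xi_j|\le\rho v_j$ for all $j$ and $A\zeta\notin\mathcal E$ satisfies*

$$
\zeta\in\operatorname{conv}\{z\in\{0,1\}^n:\|A(z-\zeta)\|_\infty\le\eta\}.
$$

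*Proof.* By Lemma 3 and (3), $\mathbb E\Sigma\succeq HI/(36R^4)$ and $\sum_jv_j^2\le H$. By Hoeffding's inequality, each entry of $\Sigma$ is within $H/R^6$ of its mean except with probability $2\delta^2$. If all entries are, then $\|\Sigma-\mathbb E\Sigma\|\le H/R^5$ and $G$ holds. This proves the first assertion.

Let $\mu_\zeta$ be the product measure on $\{0,1\}^n$ with mean $\zeta$. Call $\zeta$ *nearby* if $|\zeta_j-\xi_j|\le2\rho v_j$ for all $j$. For $\omega\in\{0,1\}$, let $\zeta^{i\to\omega}$ be $\zeta$ with its $i$th coordinate replaced by $\omega$. Call such a point *pinned* if $\zeta$ is nearby.

We will prove a local limit theorem at scale $\eta$ that holds for all pinned points at once. A separation argument then finishes the proof.

**Step 1: A typical set.** Let $Y_j(z):=\min\{R,-\ln\mu_{\xi_j}(z_j)\}$, where $\mu_{\xi_j}$ is the Bernoulli law with mean $\xi_j$. Define

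$$
\mathcal Z:=\Big\{z\in\{0,1\}^n:\sum_jY_j(z)\ge H-\frac H{5R}\Big\}.
$$

Under $\mu_\xi$, truncation lowers the mean of each term by at most $e^{-R}$. A pinned point $\zeta$ has $\|\zeta-\xi\|_1\le\rho H+1$. Under $\mu_\zeta$, the mean of $\sum_jY_j$ is therefore within $1+R(\rho H+1)\le H/(10R)$ of $H$. The Chernoff bound for variables in $[0,R]$ gives

$$
\mu_\zeta(\mathcal Z)\ge1-e^{-H/R^4}\quad\text{for all pinned }\zeta.\tag{9}
$$

For $z\in\mathcal Z$ we also have

$$
\mu_{\xi^{i\to\omega}}(z)\le\exp\Big(-\sum_{j\ne i}Y_j(z)\Big)\le e^{-H+H/(4R)}.\tag{10}
$$

For a real function $w$ on $\mathcal Z$, define

$$
g[w](\tau):=\eta^{-t}\sum_{z\in\mathcal Z}w(z)\,\mathbf 1\{\|Az-\tau\|_\infty\le\eta/2\}.
$$

Its Fourier transform is $\chi(\theta)\sum_{z\in\mathcal Z}w(z)e^{\mathrm i\theta\cdot Az}$, where $\chi$ is the characteristic function of the uniform law on $[-\eta/2,\eta/2]^t$.

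Let $g^{\rm lo}[w]$ be the Fourier inversion integral restricted to $\Theta:=[-1/R,1/R]^t$, and put $g^{\rm hi}[w]:=g[w]-g^{\rm lo}[w]$. Both $\|g[w]\|_1$ and $\|g^{\rm lo}[w]\|_\infty$ are at most $\sum_z|w(z)|$.

**Step 2: High frequencies.** For $J\subseteq\{1,\dots,n\}\setminus\{i\}$, let

$$
w_{i,\omega,J}(z):=\mu_{\xi^{i\to\omega}}(z)\prod_{j\in J}(z_j-\xi_j).
$$

Write $w$ for one of these functions and $\varphi_j$ for the characteristic function of $a_j$. By Parseval's identity and the independence of the columns,

$$
\mathbb E\|g^{\rm hi}[w]\|_2^2\le\sum_{z,z'\in\mathcal Z}|w(z)w(z')|\,(2\pi)^{-t}\int_{\mathbb R^t\setminus\Theta}\chi(\theta)^2\prod_{j:z_j\ne z_j'}|\varphi_j(\theta)|\,d\theta.
$$

Each $z$ has at most $(n+1)^{H/R^3}\le e^{H/(4R)}$ vectors $z'$ within Hamming distance $H/R^3$. We have $(2\pi)^{-t}\int\chi^2=\eta^{-t}$. By (10), these pairs contribute at most $\eta^{-t}e^{-H+H/(2R)}\le e^{-H/(2R)}$.

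For any other pair, bound $\chi^2$ by one and all but two of the factors $|\varphi_j|$ by $\exp(-R^{-5})$. The two remaining factors satisfy $(2\pi)^{-t}\int|\varphi_j\varphi_{j'}|\le R^t$, by Cauchy–Schwarz, Parseval and Lemma 3. These pairs contribute at most $R^t\exp(-(H/R^3-2)/R^5)$. Hence

$$
\mathbb E\|g^{\rm hi}[w_{i,\omega,J}]\|_2^2\le e^{-H/R^9}.\tag{11}
$$

We now make this estimate uniform over pinned points. If $\zeta$ is pinned with $\zeta_i=\omega$, then

$$
\mu_\zeta(z)=\mu_{\xi^{i\to\omega}}(z)\prod_{j\ne i}\Big(1+\frac{\zeta_j-\xi_j}{v_j}(z_j-\xi_j)\Big).
$$

Thus $\mu_\zeta$ is a linear combination of the functions $w_{i,\omega,J}$, with coefficients at most $(2\rho)^{|J|}$ in absolute value. Put $d:=10\rho H$ and

$$
M_1:=\sum_{i,\omega}\sum_{|J|\le d}|g^{\rm hi}[w_{i,\omega,J}]|,\qquad
M_2:=\sum_{i,\omega}\sum_{|J|>d}(2\rho)^{|J|}\,|g[w_{i,\omega,J}]|.
$$

The first sum has at most $2n(n+1)^d\le e^{30H/R^{11}}$ terms. By (11) and Minkowski's inequality, $\mathbb E\|M_1\|_2^2\le\delta^4$.

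For the second sum, note that $\sum_z|w_{i,\omega,J}(z)|\le\prod_{j\in J}2v_j$. By (3),

$$
2n\sum_{|J|>d}\prod_{j\in J}4\rho v_j\le2ne^{-d}\prod_j(1+4e\rho v_j)\le2ne^{-d+6\rho H}\le\delta^3.
$$

So $\|M_2\|_1\le\delta^3$, and the corresponding sum of low-frequency parts is at most $\delta^3$ everywhere. Consequently $|g^{\rm hi}[\mu_\zeta]|\le M_1+M_2+\delta^3$ for every pinned $\zeta$.

Let $\mathcal E_0:=\{M_1>\delta\}\cup\{M_2>\delta\}$. This set has expected volume at most $2\delta^2$, and

$$
|g^{\rm hi}[\mu_\zeta](\tau)|\le3\delta\quad\text{for all pinned }\zeta\text{ and all }\tau\notin\mathcal E_0.\tag{12}
$$

**Step 3: Low frequencies.** Assume $G$ from now on. Let $\zeta$ be pinned, let $\|\tau-A\zeta\|_\infty\le2$, and put $\Sigma_\zeta:=\sum_j\zeta_j(1-\zeta_j)a_ja_j^\top$. Away from the pinned coordinate we have $v_j/2\le\zeta_j(1-\zeta_j)\le2v_j$. Hence

$$
HR^{-5}I\preceq\Sigma_\zeta\preceq tHI.
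$$

By (9), $g^{\rm lo}[\mu_\zeta](\tau)$ is within $e^{-H/R^4}\le\delta$ of

$$
(2\pi)^{-t}\int_\Theta\chi(\theta)\,e^{\mathrm i\theta\cdot(A\zeta-\tau)}\prod_j\mathbb E_{z\sim\mu_\zeta}e^{\mathrm i(\theta\cdot a_j)(z_j-\zeta_j)}\,d\theta.\tag{13}
$$

Suppose first that $\|\theta\|_1\le H^{-2/5}$. The logarithm of the $j$th factor is

$$
\zeta_j(1-\zeta_j)\Big(-\tfrac12(\theta\cdot a_j)^2+O(H^{-6/5})\Big).
$$

The integrand therefore equals $(1+O(H^{-1/5}))\exp(-\theta^\top\Sigma_\zeta\theta/2)$ on this region.

Outside this region, $\theta^\top\Sigma_\zeta\theta\ge H^{1/5}/R^6\ge H^{0.14}$. On $\Theta$ we have $|\theta\cdot a_j|\le1$. The inequality $1-\cos r\ge r^2/3$ for $|r|\le1$ then bounds the modulus of the integrand by $\exp(-\theta^\top\Sigma_\zeta\theta/3)$. So the remaining parts of (13) and of the Gaussian integral are each at most $3^{t/2}\exp(-H^{0.14}/6)$ times the full Gaussian integral. This factor is $O(H^{-1/5})$, because $t\le H^{0.01}$.

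The full Gaussian integral, with the factor $(2\pi)^{-t}$, equals $\det(2\pi\Sigma_\zeta)^{-1/2}\ge H^{-t}$. On the other hand, $\delta\le\exp(-H^{0.88})$. Combining these estimates with (12), we obtain for $\tau\notin\mathcal E_0$

$$
g[\mu_\zeta](\tau)=\big(1+O(H^{-1/5})\big)\det(2\pi\Sigma_\zeta)^{-1/2}.\tag{14}
$$

**Step 4: Conditional means.** Let $\zeta$ be nearby, and let $\tau\notin\mathcal E_0$ satisfy $\|\tau-A\zeta\|_\infty\le1$. Fix $i$ and put $g_\omega:=g[\mu_{\zeta^{i\to\omega}}](\tau)$. The two pinned points have the same matrix in (14). Hence $g_0,g_1>0$ and $g_1/g_0=1+O(H^{-1/5})$.

Let $\bar z$ be the mean of $\mu_\zeta$ conditioned on $z\in\mathcal Z$ and $\|Az-\tau\|_\infty\le\eta/2$. Since $H^{-1/5}\le R^{-20}$,

$$
|\bar z_i-\zeta_i|=\frac{\zeta_i(1-\zeta_i)\,|g_1-g_0|}{\zeta_ig_1+(1-\zeta_i)g_0}\le\rho v_i.\tag{15}
$$

**Step 5: Separation.** Define

$$
\mathcal E:=\bigcup_{\sigma\in\{-1,1\}^t}(\mathcal E_0-\eta\sigma/2).
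$$

Let $\zeta$ be as in the statement, and let $\gamma\in\mathbb R^n$ be arbitrary. By LP duality,

$$
\max\{\gamma\cdot s:As=0,\ |s_j|\le\rho v_j\text{ for all }j\}=\min_{\theta\in\mathbb R^t}\ \rho\sum_jv_j|\gamma_j-\theta\cdot a_j|.
$$

Take optimal $s$ and $\theta$, and put $\gamma':=\gamma-A^\top\theta$. Then $\gamma'\cdot s=\rho\sum_jv_j|\gamma_j'|$. Choose signs $\sigma_k$ with $\sigma_k\theta_k\ge0$.

Apply Step 4 to the nearby point $\zeta+s$ and the target $\tau:=A\zeta+\eta\sigma/2$, which lies outside $\mathcal E_0$. The resulting point $\bar z$ is a convex combination of binary vectors $z$ with $0\le\sigma_k(A(z-\zeta))_k\le\eta$ for all $k$. By (15),

$$
\begin{aligned}
\gamma\cdot(\bar z-\zeta)&=\theta\cdot A(\bar z-\zeta)+\gamma'\cdot s+\gamma'\cdot(\bar z-\zeta-s)\\
&\ge0+\rho\sum_jv_j|\gamma_j'|-\rho\sum_jv_j|\gamma_j'|=0.
\end{aligned}
$$

Thus the convex hull in the statement is nonempty, and no hyperplane strictly separates $\zeta$ from it. □

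*Proof of Lemma 2.* We use one column to move the target off the exceptional set. By (3), we may order the coordinates so that $\xi_m(1-\xi_m)\ge e^{-R}$. Let $A'$ and $\xi'$ be $A$ and $\xi$ without the last column and coordinate. Since $H(\xi')\ge H(\xi)-1$, Lemma 4 applies to $A'$, $\xi'$ and $\eta$. We use its notation.

On $G$, define for $\omega\in\{0,1\}$

$$
\zeta_j^\omega:=\xi_j-(\omega-\xi_m)\,v_j\,a_j^\top\Sigma^{-1}a_m\qquad(j<m).
$$

We have $|a_j^\top\Sigma^{-1}a_m|\le tR^5/(4H(\xi'))\le\rho$, so $|\zeta_j^\omega-\xi_j|\le\rho v_j$. Moreover,

$$
A'\zeta^\omega=A'\xi'-(\omega-\xi_m)a_m.\tag{16}
$$

Given $A'$, the right side of (16) has density at most $(Re^R)^t$. The probability that $G$ fails, or that one of the two vectors (16) lies in $\mathcal E$, is therefore at most

$$
2t^2\delta^2+2^{t+2}(Re^R)^t\delta^2\le\delta\le\exp(-H(\xi)/R^{13}).
$$

Otherwise, Lemma 4 and (16) express each point $(\zeta^\omega,\omega)$ as a convex combination of binary vectors $z$ with $\|A(z-\xi)\|_\infty\le\eta$. The lemma follows because $\xi=(1-\xi_m)(\zeta^0,0)+\xi_m(\zeta^1,1)$. □
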